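# The Price of Incompatibility in Goal-Conditioned RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-conditioned reinforcement learning (GCRL), success can mean occupying the goal persistently, reaching it within a window, or being there at an exact time. These formulations were recently shown to have incompatible optimal policies. We ask what the incompatibility costs: if an agent is told the goal but not the formulation, what fraction of the optimal value can it guarantee? We determine the worst-case loss factor up to absolute constants. For one goal, $N$ states and horizons up to $H\le\exp(2^N)$, it is $\Theta(\sqrt N\log H)$ for persistent goals, $\Theta(N\log(1+H/N))$ for opportunity windows, and exactly $H$ for exact timing. The first two lower bounds come from a single exactly solvable environment and hold against all history-dependent policies. When performance is averaged over goals, one policy is within a factor $O(\log N)$ of optimal for every persistent-goal and opportunity-window formulation at once, and this is tight. One skill set, with polylogarithmically many skills per goal, is near-optimal for all of them. Neither statement extends to exact timing.

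## 1 Introduction

General-purpose agents are trained before their tasks are known. GCRL handles one part of this uncertainty by letting the user name the goal at test time. The user also brings a criterion of success, such as a deadline or a degree of patience, and this criterion is usually fixed during training.

Modirshanechi, Eysenbach, Dayan and Schulz [1] showed that the criterion matters. They distinguish three formulations: persistent goal (Pe), exact timing (ET) and opportunity window (OW). They prove that the optimal policies can differ, and conclude that pretraining should be matched to the downstream formulation. Their example, however, does not say how much a compromise must lose. Any three fixed formulations can be served within a factor of three by drawing one of their optimal policies at random. The real difficulty is that each formulation is an infinite family, indexed by a deadline or a discount factor. *How well can one policy serve a whole family? Does the answer depend on the family?*

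We call the best achievable loss factor the *price of incompatibility*. The table gives its worst-case value for $4\le N\le H\le\exp(2^N)$.

| Family, with horizons up to $H$ | One goal | Average over goals |
|---|---|---|
| Persistent goal | $\Theta(\sqrt N\log H)$ | $\Theta(\log N)$ |
| Opportunity window | $\Theta(N\log(1+H/N))$ | $\Theta(\log N)$ |
| Exact timing | $H$ | $\Theta(N)$ |

**Contribution 1. The three formulations have three different prices** (Theorem 4.1). This is our main result. For $H\ge N^2$, an unknown deadline is more expensive than an unknown discount factor by a factor of order $\sqrt N$.

**Contribution 2. Averaged over goals, Pe and OW are nearly compatible** (Theorem 5.1, Proposition 5.2). Their joint price is logarithmic at all horizons, and a small skill set serves all of them.

**Contribution 3. For a single goal, no horizon-free polynomial bound exists** (Theorem 6.1). With unbounded horizons and two actions per state, the price of Pe or OW is $2^{\Theta(N)}$.

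## 2 Related work

**Policies for several horizons.** The analysis in [1] gives conditions under which formulations share an exactly optimal policy. Blackwell optimality [2] and overtaking optimality for reachability [3] concern all sufficiently long horizons. Chatterjee and Doyen [4] plan in graphs against an adversarial stopping time with a given mean. We instead compare one policy with the separate optimum of every formulation. To our knowledge, the worst-case order of this ratio has not been determined before.

**Growth of reaching probabilities.** The closest technical work comes from horizon-free RL. Write $V(K)$ for the optimal probability of reaching a target within $K$ steps. Improving on Li, Wang and Yang [5], Zhang, Ji and Du [6] prove $V((N+2)d)\le N^2V((N+1)d)$. This corresponds to polynomial growth with exponent $O(N\log N)$. Our tight bound needs exponent $O(N)$, and we prove exponent $N$. For uncontrolled chains, related bounds are due to Yao [7] and to Norris, Peres and Zhai [8]. The latter also find an $N$ versus $\sqrt N$ distinction, between hitting times of general and reversible chains.

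**Techniques we borrow.** Our upper bounds adapt the logarithmic mixtures of one-way trading [9], geometric rounding of trade-off curves [10], and tangent approximation of convex functions [11]. The use of one policy to reach a state and another to revisit it appears in [6]. The recursion behind Theorem 6.1 is adapted from the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [12]. The main new ingredient is the environment that gives both nontrivial lower bounds in Theorem 4.1.

## 3 Notation and preliminaries

An environment has $N$ states, finitely many actions, time-homogeneous transitions and an initial state $s$. Every state $g$ is a possible goal. Let $T=\min\{t\ge1:S_t=g\}$. We use $0^0=1$, and payoffs such as $\gamma^T$ or $T^{-a}$ are zero when $T=\infty$.

**Formulations.** Following [1], the values of a policy $\pi$ for goal $g$ are

$$
\begin{aligned}
J_{\mathrm{Pe}(\gamma)}(g,\pi)&=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr\nolimits^\pi(S_t=g), &&\gamma\in[0,1),\\
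J_{\mathrm{ET}(K)}(g,\pi)&=\Pr\nolimits^\pi(S_K=g), &&K\ge1,\\
J_{\mathrm{OW}(K,\gamma)}(g,\pi)&=\mathbb E^\pi[\gamma^{T-1}\mathbf 1_{T\le K}], &&K\ge1,\ \gamma\in[0,1].
\end{aligned}
$$

If $g$ is absorbing, the Pe value equals $\mathbb E^\pi\gamma^{T-1}$. For a formulation $F$, the optimal value is $J_F^*(g)$.

A goal-conditioned policy $\pi=(\pi_g)_g$ has *test-time performance* $\bar J_F(\pi)=N^{-1}\sum_gJ_F(g,\pi_g)$, with optimum $\bar J_F^*$. Any policy that ignores the goal has $\bar J_F\ge1/N$.

**Families.** For an integer $H$, let

$$
\mathrm{Pe}_H=\{\mathrm{Pe}(\gamma):2\le\tfrac1{1-\gamma}\le H\},\quad
\mathrm{OW}_H=\{\mathrm{OW}(K,\gamma):K\le H\},\quad
\mathrm{ET}_H=\{\mathrm{ET}(K):K\le H\}.
$$

The families $\mathrm{Pe}_{\rm all}$ and $\mathrm{OW}_{\rm all}$ allow all parameter values.

**The price of incompatibility.** The price of a family $\mathcal F$ for goal $g$ is

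$$
\inf\big\{\rho\ge1:\ \text{some }\pi\text{ has }J_F(g,\pi)\ge J_F^*(g)/\rho\text{ for all }F\in\mathcal F\big\}.
$$

Its supremum over $N$-state environments and goals is $\rho_{\rm goal}(N,\mathcal F)$. Replacing $J_F$ by $\bar J_F$ defines $\rho_{\rm avg}(N,\mathcal F)$.

A *mixture* draws a policy at time zero and then follows it. Mixtures show that the price of a union is at most the sum of the prices. They also show that the price is at most $cL$ if every formulation is served within a factor $c$ by one of $L$ policies.

**Summary of standing assumptions.** The dynamics are known, and policies may be randomized and history-dependent. We use two standard facts [13]:

1. Finite discounted problems have stationary deterministic optimal policies. This covers both $\mathrm{Pe}(\gamma)$ and $\mathbb E\gamma^T$.
2. From a fixed initial state, every policy has the same state marginals as some non-stationary randomized Markov policy.

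By the second fact, applied for OW to the process stopped at $T$, the price of each individual family is unchanged in the Markov policy class of [1].

## 4 Each formulation has its own price

We first fix the goal and leave only the formulation unknown.

**Theorem 4.1.** *Let $N\ge4$ and $4\le H\le\exp(2^N)$. With absolute implied constants,*

1. $\rho_{\rm goal}(N,\mathrm{Pe}_H)=\Theta(\sqrt N\log H)$;
2. $\rho_{\rm goal}(N,\mathrm{OW}_H)=\Theta(N\log(1+H/N))$;
3. $\rho_{\rm goal}(N,\mathrm{ET}_H)=H$.

*The upper bounds and part 3 hold for every $H\ge4$.*

The proof is in Appendix B.

### 4.1 Why the three prices differ

Each formulation has a different amount of regularity. Under ET, success at one time implies nothing about any other time. Under OW, success is *monotone* in the deadline, and the optimal value grows at most like $K^N$. One policy per constant-factor increase then suffices, which amounts to order $N$ policies per doubling of the horizon. Under Pe, the logarithm of the unnormalized value is *convex* in $-\ln\gamma$. Mistuning the discount therefore causes only a second-order loss, and order $\sqrt N$ policies per doubling suffice.

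### 4.2 Why adaptivity does not help

A policy need not commit at time zero. It can try for a short deadline and fall back on a longer one if it is delayed. A lower bound must exclude all such strategies, and $N$ states are too few to give each horizon its own route.

We use a single chain in which each state offers a trade-off between speed and survival. The trade-off is chosen so that the Bellman equation is the equality case of Hölder's inequality. This lets us bound both the best policy for each horizon and the best policy for a weighted average of horizons. The Hölder exponents vary along the chain in a tent shape, which limits the total gain from adaptivity to a constant.

## 5 Averaging over goals makes Pe and OW nearly compatible

The hard Pe and OW goals in Theorem 4.1 have very small optimal values. Such goals contribute little to test-time performance, and the prices change accordingly.

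**Theorem 5.1.** *Let $H\ge N\ge4$.*

1. *We have $\rho_{\rm avg}(N,\mathrm{OW}_{\rm all})\le1+\ln N$ and $\rho_{\rm avg}(N,\mathrm{Pe}_{\rm all}\cup\mathrm{OW}_{\rm all})=O(\log N)$.*
2. *Both $\rho_{\rm avg}(N,\mathrm{Pe}_H)$ and $\rho_{\rm avg}(N,\mathrm{OW}_H)$ are $\Omega(\log N)$.*
3. *We have $(N-1)/3\le\rho_{\rm avg}(N,\mathrm{ET}_H)\le N$.*

For ET, the best worst-case guarantee is thus within a constant of what an agent obtains by ignoring its goal.

### 5.1 What this means for pretraining

In the pretraining model of [1], a set of skills is fixed first, and a map $f$ from goals to skills is chosen downstream. Letting $f$ depend on the formulation removes the logarithmic loss.

**Proposition 5.2.** *Let $N\ge4$ and $0<\varepsilon<1/4$.*

1. *Every environment has a set of $O(\varepsilon^{-2}N\log^2(N/\varepsilon))$ skills such that, for every $F\in\mathrm{Pe}_{\rm all}\cup\mathrm{OW}_{\rm all}$, some deterministic $f$ attains $(1-4\varepsilon)\bar J_F^*$.*
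2. *There is a deterministic environment with $\bar J^*_{\mathrm{ET}(K)}\ge1-1/N$ for all $K$ in which the following holds. For every set of $N_z$ skills and every $H$, there is a $K\le H$ at which no $f$ attains more than $(2+N_z/H)/N$.*

Both results are proved in Appendix C.

## 6 Without a horizon, two actions suffice for an exponential price

The lower bounds for Pe and OW in Theorem 4.1 use many actions. With two actions per state, there are at most $2^N$ stationary deterministic policies, so the price of Pe stays bounded as $H\to\infty$. This crude bound has the right form.

**Theorem 6.1.** *Among $N$-state environments with at most two actions per state, the worst-case single-goal prices of $\mathrm{Pe}_{\rm all}$ and $\mathrm{OW}_{\rm all}$ are both $2^{\Theta(N)}$.*

The proof is in Appendix D. Each additional pair of states doubles the number of mutually exclusive trade-offs between risk and delay.

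## 7 Conclusion

We asked how much an agent loses by not knowing how goal-reaching will be scored. For one goal, the three formulations of [1] obey three different laws. For average performance, the dividing line runs between ET and the other two. One small skill set can serve all Pe and OW tasks, whereas ET can require a number of skills proportional to $NH$.

**Limitations.** The results concern worst-case, known, finite environments. We do not show that a mutual-information objective finds the skills of Proposition 5.2. Large single-goal prices require rare goals: if all optimal values are at least $\eta$, Lemmas A.2 and A.3 bound the Pe and OW prices by $O(\log(2/\eta))$. We do not determine the exact order for $H>\exp(2^N)$, or jointly in $N$, $H$ and the number of actions.

---

## Appendix A. Three lemmas

**Lemma A.1 (Discounted mean time).** *Fix a stationary policy and $\gamma\in(0,1)$. Let $c_t$ be either $\Pr(S_t=g)$ or $\Pr(T=t)$, and put $C(\gamma)=\sum_{t\ge1}\gamma^tc_t$. Then*

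$$
\sum_{t\ge1}t\gamma^tc_t\le\frac N{1-\gamma}\,C(\gamma).
$$

*Consequently, the times $t\le2N/(1-\gamma)$ contribute at least half of $C(\gamma)$.*

*Proof.* Let $Q$ be the transition matrix and $b$ its column $g$. Then $c_t=(A^{t-1}b)(s)$, where $A=Q$ in the first case, and $A$ is $Q$ with column $g$ set to zero in the second.

Let $G=\sum_{t\ge0}\gamma^tA^t$. Let $\phi(x,y)$ be the discounted weight of paths from $x$ stopped at their first visit to $y$, with $\phi(y,y)=1$. Splitting paths at that visit gives $G(x,y)=\phi(x,y)G(y,y)$ and $\phi(x,y)G(y,z)\le G(x,z)$. Since $G(y,y)\le1/(1-\gamma)$,

$$
G(x,y)G(y,z)\le G(x,z)/(1-\gamma).
$$

Summing over $y$ gives $G^2\le NG/(1-\gamma)$ entrywise. Now apply both sides to $b$ and use $G^2=\sum_{t\ge1}t\gamma^{t-1}A^{t-1}$. The last claim is Markov's inequality. ∎

**Lemma A.2 (Mixing deadlines).** *Let $V(K)$ be the optimal value of $\mathrm{OW}(K,1)$, either for one goal or averaged over goals, with $V(0)=0$. If $V$ is not identically zero on $K\le H$, the corresponding price of $\mathrm{OW}_H$ is at most*

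$$
Z=\sum_{K\le H}w_K,\qquad w_K=\frac{V(K)-V(K-1)}{V(K)},
$$

*where $0/0=0$ and $H=\infty$ is allowed. Moreover, $w_K\le1$, and $w_K\le\ln\frac{V(K)}{V(K-1)}$ whenever $V(K-1)>0$.*

*Proof.* Follow an optimal policy for deadline $k$ with probability $w_k/Z$. At deadline $K$, this mixture has value at least $\sum_{k\le K}w_kV(k)/Z=V(K)/Z$. Every other OW payoff is a nonnegative combination of deadline payoffs:

$$
\gamma^{T-1}\mathbf 1_{T\le K}=\gamma^{K-1}\mathbf 1_{T\le K}+\sum_{k<K}(\gamma^{k-1}-\gamma^k)\mathbf 1_{T\le k}.\tag{1}
$$

The guarantee therefore extends to it. The bounds on $w_K$ follow from $1-x\le\min(1,-\ln x)$. ∎

**Lemma A.3 (Reaching and holding).** *Fix $g$, $\varepsilon>0$ and $\eta\in(0,1)$, and let $\ell=\lceil\varepsilon^{-1}\ln(1/\eta)\rceil$. There are $2\ell+1$ policies such that, whenever $J^*_{\mathrm{Pe}(\gamma)}(g)\ge\eta$, one of them attains $e^{-2\varepsilon}J^*_{\mathrm{Pe}(\gamma)}(g)$.*

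*Proof.* For a stationary deterministic policy $\sigma$, define

$$
u_\sigma(\gamma)=\mathbb E^\sigma[\gamma^{T-1}\mid S_0=s],\qquad
h_\sigma(\gamma)=\Big(\mathbb E^\sigma\Big[\sum_{t=0}^{T-1}\gamma^t\,\Big|\,S_0=g\Big]\Big)^{-1}.
$$

Both lie in $[0,1]$. The first is nondecreasing in $\gamma$ and the second is nonincreasing.

Consider the policy that follows $\sigma$ until $T$ and $\sigma'$ afterwards. Summing over returns to $g$ shows that its Pe value is $u_\sigma h_{\sigma'}$. Since some stationary deterministic policy is optimal, $J^*=uh$, where $u=\max_\sigma u_\sigma$ and $h=\max_\sigma h_\sigma$.

For each $i$, the finitely many sets $\{\gamma:u_\sigma(\gamma)\ge e^{-\varepsilon i}\}$ are nested. Let $\sigma_i$ have the largest one, and define $\sigma_j'$ in the same way from $h$.

When $uh\ge\eta$, the indices $i=\lceil\varepsilon^{-1}\ln(1/u)\rceil$ and $j=\lceil\varepsilon^{-1}\ln(1/h)\rceil$ lie in $\{0,\dots,\ell\}$. Each is monotone in $\gamma$, so at most $2\ell+1$ pairs occur. The pair $(\sigma_i,\sigma_j')$ has value at least $e^{-\varepsilon(i+j)}\ge e^{-2\varepsilon}uh$. ∎

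## Appendix B. Proof of Theorem 4.1

### B.1 Exact timing

Mixing the $H$ optimal policies gives price at most $H$.

For the lower bound, consider the *star environment*. At $s$, the agent can wait or move to any of $N-2$ leaves. Each leaf leads to an absorbing sink. A leaf $g$ has optimal value $1$ for every $K$, but it can be visited only once. Hence $\sum_K\Pr(S_K=g)\le1$ under every policy, and the price is at least $H$.

### B.2 Upper bound for opportunity windows

We may assume throughout the upper bounds that $g$ is reachable. Lemma A.2 gives price at most $H$, which suffices for $H\le4N$.

Let $H>4N$ and $\gamma=1-N/H$. Take a stationary maximizer of $\mathbb E\gamma^T$, and let $C(x)=\mathbb Ex^T$ under this policy. Lemma A.1 gives

$$
(\ln C)'(x)\le\frac N{x(1-x)},\qquad C(\tfrac12)\le2\sum_{t\le4N}2^{-t}\Pr(T=t)\le V(4N).
$$

Integrating the first inequality from $1/2$ to $\gamma$, we obtain

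$$
V(H)\le\gamma^{-H}C(\gamma)\le\gamma^{-(H-N)}(1-\gamma)^{-N}V(4N)\le(eH/N)^N\,V(4N).
$$

Lemma A.2 now bounds the price by $4N+N\ln(eH/N)$.

### B.3 Upper bound for persistent goals

For $\lambda\in(0,1]$, let $\pi_\lambda$ be stationary, deterministic and optimal for $\gamma=e^{-\lambda}$. Define

$$
\varphi_\lambda(\mu)=\ln\sum_{t\ge1}e^{-\mu t}\Pr\nolimits^{\pi_\lambda}(S_t=g),\qquad m_\lambda=-\varphi_\lambda'(\lambda).
$$

Lemma A.1 gives $0\le m_\lambda\le2N/\lambda$. Each $\varphi_\lambda$ is convex, so convexity and optimality give

$$
\varphi_\lambda(\mu)\ge\varphi_\lambda(\lambda)-m_\lambda(\mu-\lambda),\qquad
\varphi_\lambda(\lambda)\ge\varphi_\mu(\lambda)\ge\varphi_\mu(\mu)-m_\mu(\lambda-\mu).
$$

Combining them,

$$
0\le\varphi_\mu(\mu)-\varphi_\lambda(\mu)\le(m_\lambda-m_\mu)(\mu-\lambda).\tag{2}
$$

In particular, $m_\lambda$ is nonincreasing.

Over an interval $[y,2y]\subset(0,1]$, the graph of $m_\lambda$ lies in a rectangle of width $y$ and height $2N/y$. Partition the rectangle into an $r\times r$ grid with $r=\lceil\sqrt{2N}\rceil$. Each cell has area at most $1$, and the monotone graph meets at most $2r-1$ cells.

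Keep one policy $\pi_\lambda$ for each cell met. By (2), it is within a factor $e$ of optimal for every $\mu$ whose graph point lies in that cell. Since $\lceil\log_2H\rceil$ such intervals cover $[1/H,1]$, the price is at most $2er\lceil\log_2H\rceil$.

### B.4 The Hölder chain

Let $N\ge4$ be even, and put $n=N-2$ and $M=N^2$. For $1\le k\le n$, define

$$
\beta_k=\frac{\min(k,n+1-k)}n,\qquad P_k=\sum_{j\le k}\beta_j,\qquad \alpha=P_n=\frac N4,
$$

with $P_0=0$. The states are $s=1,2,\dots,n$, an absorbing goal $g=n+1$, and an absorbing sink. At state $k$, an action $x\in(0,1]$

- advances to $k+1$ with probability $\kappa x^{1-\beta_k}$;
- stays at $k$ with probability $(1-x)^{1-\beta_k}$;
- otherwise leads to the sink.

We allow only the finitely many actions used in parts (a) and (b) below. They do not depend on $\kappa$. Each has staying probability below $1$, so a sufficiently small $\kappa>0$ makes all transitions valid.

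Let $\tau$ be the time at which this chain reaches $g$, and set

$$
B=\kappa^n\prod_k\beta_k^{\beta_k},\qquad \Lambda=\prod_kP_k^{-\beta_k},\qquad I=\Big[\frac{-\ln(1-1/H)}M,\ \frac{\ln2}M\Big].
$$

**Lemma B.1.**

(a) *For each integer $0\le L\le MH$, a deterministic Markov policy has $\Pr(\tau\le L+n)\ge B\Lambda L^\alpha$.*

(b) *For each $\lambda\in I$, a stationary deterministic policy has $\mathbb Ee^{-\lambda\tau}\ge\frac12Be^{-\lambda n}\lambda^{-\alpha}$.*

(c) *For each $\delta>0$, every policy has $\mathbb E(\tau+1)^{-\alpha-\delta}\le e^3\delta^{-1/n}B\Lambda$.*

*Proof.* For $y>0$, $z\ge0$ and $0<\beta<1$, Hölder's inequality gives

$$
x^{1-\beta}y+(1-x)^{1-\beta}z\le(y^{1/\beta}+z^{1/\beta})^\beta,\tag{3}
$$

with equality at $x=y^{1/\beta}/(y^{1/\beta}+z^{1/\beta})\in(0,1]$.

*Part (a).* For integers $L\ge0$, put $v_{n+1}(L)=1$ and

$$
v_k(L)=\Big(\sum_{j=0}^Lv_{k+1}(j)^{1/\beta_k}\Big)^{\beta_k},\qquad v_k(-1)=0.
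$$

At state $k$ with $L$ stays still allowed, use the action that gives equality in (3) for $y=v_{k+1}(L)$ and $z=v_k(L-1)$. The number of stays so far is determined by the state and the time, so this policy is Markov. By induction, it succeeds with probability $\kappa^{n+1-k}v_k(L)$.

Let $R_k=\sum_{j\ge k}\beta_j$. Using $\sum_{j=0}^Lj^p\ge L^{p+1}/(p+1)$ with $p=R_{k+1}/\beta_k$, backward induction gives

$$
v_k(L)\ge L^{R_k}\prod_{j\ge k}(\beta_j/R_j)^{\beta_j}.
$$

The sequence $\beta_k$ is symmetric, so $\prod_jR_j^{-\beta_j}=\Lambda$. Taking $k=1$ proves (a).

*Part (b).* At state $k$, always use $x=1-e^{-\lambda/\beta_k}$. This state contributes to $\mathbb Ee^{-\lambda\tau}$ the factor

$$
\frac{\kappa e^{-\lambda}x^{1-\beta_k}}{1-e^{-\lambda}(1-x)^{1-\beta_k}}=\kappa e^{-\lambda}x^{-\beta_k}\ge\kappa e^{-\lambda}(\beta_k/\lambda)^{\beta_k}.
$$

The product gives the claim without the factor $1/2$. By continuity, the same policy satisfies (b) in a neighborhood of $\lambda$, and this neighborhood does not depend on $\kappa$. Finitely many such neighborhoods cover $I$.

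*Part (c).* Let $d$ count the stays made in states $1,\dots,n$, so that $\tau=d+n$ on arrival at $g$. Define

$$
W_{n+1}(d)=(d+n+1)^{-\alpha-\delta},\qquad W_k(d)=\Big(\sum_{j\ge d}W_{k+1}(j)^{1/\beta_k}\Big)^{\beta_k}.
$$

For $p=(P_k+\delta)/\beta_k>1$, we have $\sum_{j\ge d}(j+k+1)^{-p}\le(d+k)^{1-p}/(p-1)$. Backward induction therefore gives

$$
W_k(d)\le(d+k)^{-P_{k-1}-\delta}\prod_{j\ge k}\Big(\frac{\beta_j}{P_{j-1}+\delta}\Big)^{\beta_j}.
$$

Consider the process equal to $\kappa^{n+1-k}W_k(d)$ at state $k$ and to $0$ at the sink. By (3) with $y=W_{k+1}(d)$ and $z=W_k(d+1)$, it is a nonnegative supermartingale under every policy. Hence

$$
\mathbb E(\tau+1)^{-\alpha-\delta}\le\kappa^nW_1(0)
\le B\Lambda\Big(\frac{P_1}\delta\Big)^{\beta_1}\prod_{k\ge2}\Big(\frac{P_k}{P_{k-1}}\Big)^{\beta_k}
\le B\Lambda\,\delta^{-1/n}\exp\Big(\sum_{k\ge2}\frac{\beta_k^2}{P_{k-1}}\Big).
$$

The tent shape keeps the last sum bounded. For $2\le k\le n/2$, the summand is $2k/((k-1)n)\le4/n$. For $k>n/2$, we have $P_{k-1}\ge n/8$ and $\beta_k\le1/2$, so the summand is at most $2/n$. The sum is thus at most $3$. ∎

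### B.5 The two lower bounds

To cover short horizons as well as long ones, we let one step of the environment consist of $M$ steps of the chain. The states are unchanged. An action is a table that specifies a chain action for each state and each of the $M$ substeps.

Every policy in this environment induces a policy in the chain, with $T=\lceil\tau/M\rceil$. Conversely, every deterministic Markov policy of the chain can be implemented. Put

$$
\delta=\frac1{\ln((M+1)H)}<1,\qquad a=\alpha+\delta.
$$

*Opportunity windows.* Suppose a policy is within a factor $\rho$ of optimal on $\mathrm{OW}_H$. Lemma B.1(a) with $L=MK-n\ge(M-n)K$ gives

$$
\Pr(T\le K)\ge B\Lambda(M-n)^\alpha K^\alpha/\rho\qquad(K\le H).
$$

Bernoulli's inequality gives $K^{-a}-(K+1)^{-a}\ge K^{-a}\alpha/(K+\alpha)$. Since $\tau+1\le(M+1)T$,

$$
\begin{aligned}
\mathbb E(\tau+1)^{-a}
&\ge(M+1)^{-a}\sum_{K\le H}\big(K^{-a}-(K+1)^{-a}\big)\Pr(T\le K)\\
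&\ge\frac{B\Lambda}\rho\Big(\frac{M-n}{M+1}\Big)^\alpha\sum_{K\le H}\big((M+1)K\big)^{-\delta}\frac\alpha{K+\alpha}\\
&\ge\frac{3B\Lambda}{4e\rho}\,\alpha\ln\Big(1+\frac HN\Big).
\end{aligned}
$$

The last step uses $\alpha(n+1)/(M+1)\le1/4$, an integral comparison, and $1+\alpha\le N$. Comparing with Lemma B.1(c),

$$
\rho\ge\frac{3\,\delta^{1/n}}{16e^4}\,N\ln\Big(1+\frac HN\Big).\tag{4}
$$

*Persistent goals.* Suppose a policy is within a factor $\rho$ of optimal on $\mathrm{Pe}_H$. The relevant discounts are $\gamma=e^{-M\lambda}$ with $\lambda\in I$, and they satisfy $e^{-\lambda\tau}\le\gamma^{T-1}\le2e^{-\lambda\tau}$. Since $\lambda(n+1)\le\ln2$, Lemma B.1(b) gives

$$
\mathbb Ee^{-\lambda(\tau+1)}\ge B\lambda^{-\alpha}/(8\rho)\qquad(\lambda\in I).
$$

On $I$ we have $\lambda^\delta\ge1/e$, and the endpoints of $I$ have ratio at least $H/2$. Thus

$$
\Gamma(a)\,\mathbb E(\tau+1)^{-a}=\int_0^\infty\lambda^{a-1}\,\mathbb Ee^{-\lambda(\tau+1)}\,d\lambda\ge\frac B{8e\rho}\ln\frac H2.
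$$

Log-convexity of $\Gamma$ and Stirling's bound give $\Gamma(a)\le\alpha^\delta\Gamma(\alpha)\le3e\,\alpha^{-1/2}(\alpha/e)^\alpha$. Also, $\sum_k\beta_k\ln P_k\ge\int_0^\alpha\ln x\,dx$, so $\Lambda\le(e/\alpha)^\alpha$. Comparing with Lemma B.1(c),

$$
\rho\ge\frac{\delta^{1/n}}{48e^5}\,\sqrt N\,\ln\frac H2.\tag{5}
$$

If $\ln H\le2^{N+1}$, then $1/\delta\le2^{N+2}$ and $\delta^{1/n}\ge1/8$. Equations (4) and (5) then prove the theorem for even $N$. Adding an unreachable state proves it for odd $N$. ∎

*Remark.* Few of the tables are needed. The deadline policies use only $H$ of them, one for each number of remaining steps. For Pe, keeping only the $O(\sqrt N\log H)$ actions per state used by the policies of B.3 lowers the price by at most a factor $e$.

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

*Part 1.* The averaged optimal deadline values lie in $[1/N,1]$, so Lemma A.2 gives price at most $1+\ln N$.

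For Pe, apply Lemma A.3 to each goal with $\varepsilon=1$ and $\eta=1/(2N)$, and mix uniformly. For any $\gamma$, the goals with optimal value below $\eta$ contribute at most $\eta\le\bar J^*/2$ to the average. The price is therefore at most $2e^2(2\lceil\ln2N\rceil+1)$. The price of the union is at most the sum.

*Part 2.* Let $m=\lfloor\frac12\log_2N\rfloor$. The states are $s$, an absorbing sink, states $d_1,\dots,d_m$, and $N-m-2\ge N/4$ absorbing leaves. Action $j$ at $s$ leads to $d_j$ with probability $2^{j-m}$, and otherwise to the sink. At $d_j$, the agent names a leaf. It moves there with probability $4^{-j}$ and otherwise stays.

For $1\le i\le m$, take either $F_i=\mathrm{OW}(4^i,1)$ throughout or $F_i=\mathrm{Pe}(1-4^{-i})$ throughout. For a leaf goal, any policy that starts with action $j$ has $F_i$-value at most

$$
2^{j-m}\min(1,4^{i-j})=2^{i-m-|i-j|}.
$$

Hence $\sum_i2^{m-i}J_{F_i}(g,\pi)$ is at most $3$ for a leaf. It is at most $2^m$ for each of the other $m+2$ goals. Since $N\ge4^m$, every goal-conditioned policy satisfies

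$$
\sum_i2^{m-i}\bar J_{F_i}(\pi)\le3+(m+2)2^{-m}\le5.
$$

Now take action $i$ and always name the goal. With $q=4^{-i}$, the value conditional on entering $d_i$ is $1-(1-q)^{1/q-1}$ for OW and $(1-q)/(2-q)$ for Pe. Both are at least $1/3$. Thus $2^{m-i}\bar J^*_{F_i}\ge1/12$, and the price is at least $m/60$.

*Part 3.* Ignoring the goal gives price at most $N$. In the star environment, $s$ and all leaves have optimal value $1$, so $\bar J^*_{\mathrm{ET}(K)}\ge(N-1)/N$. Each leaf is visited at most once, so every policy has

$$
\sum_{K\le H}\bar J_{\mathrm{ET}(K)}(\pi)\le\frac{N-2+2H}N\le\frac{3H}N.
$$

The price is therefore at least $(N-1)/3$. ∎

### C.2 Proof of Proposition 5.2

*Part 1.* Let $\eta=\varepsilon/N$ and $\ell=\lceil\varepsilon^{-1}\ln(1/\eta)\rceil$. We construct $O(\ell^2)$ skills per goal such that, for every $F$, one of them attains $e^{-2\varepsilon}J_F^*(g)-2\eta$. This suffices because $\eta\le\varepsilon\bar J_F^*$. Lemma A.3 provides the skills for Pe.

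For OW, consider the payoffs

$$
r_{c,K}=\exp\Big(-c\,\frac{T-1}{K-1}\Big)\mathbf 1_{T\le K},\qquad r_{c,1}=\mathbf 1_{T=1},\qquad c\in\{0,\varepsilon,\dots,\ell\varepsilon\}.
$$

They are nondecreasing in $K$. For each $c$ and each $0\le i\le\ell$, keep an optimal policy for the least $K$, if any, whose optimal value is at least $e^{-\varepsilon i}$. By monotonicity, for every $(c,K)$ one of these $(\ell+1)^2$ policies attains $e^{-\varepsilon}\max_\pi\mathbb E^\pi r_{c,K}-\eta$.

Given $\mathrm{OW}(K,\gamma)$ with payoff $r$, let $K'\le K$ be largest with $\gamma^{K'-1}\ge\eta$. Round $-\ln(\gamma^{K'-1})$ down to a multiple $c$ of $\varepsilon$. Then $r-\eta\le r_{c,K'}\le e^\varepsilon r$ pointwise, so the skill kept for $(c,K')$ has the required value.

*Part 2.* In the star environment, each skill occupies a leaf at most once in total. Hence

$$
\sum_{K\le H}\ \sum_{\text{leaves }g}\max_z\Pr\nolimits^z(S_K=g)\le N_z.
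$$

For some $K$, the inner sum is at most $N_z/H$. The other two goals contribute at most $2$. ∎

## Appendix D. Proof of Theorem 6.1

*Upper bounds.* Mixing all stationary deterministic policies gives price at most $2^N$ for Pe.

For OW, let $K\ge4N$ and $\gamma=1-2N/K\ge1/2$. By Lemma A.1, a stationary deterministic maximizer of $\mathbb E\gamma^T$ satisfies

$$
V(K)\le\gamma^{-K}\,\mathbb E\gamma^T\le2\cdot16^N\Pr(T\le K).
$$

Mix the stationary deterministic policies with optimal policies for the deadlines $K<4N$. By (1), the price is $2^{O(N)}$.

The lower bound takes three steps.

*Step 1: The environment.* Let $r=\lfloor N/2\rfloor-2\ge1$ and $m=2^{r-1}$. The states are $s$, $g$, and $u_j,v_j$ for $0\le j\le r$, with one unreachable state added if $N$ is odd. We choose small parameters $\theta,p,\zeta$ in that order.

- At $s$, either action leads to the absorbing goal $g$ with probability $p$. Otherwise it leads to $u_r$ or $v_r$, according to the action.
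- At $u_j$ with $j\ge1$, the agent chooses between moving to $u_{j-1}$ and moving to $v_{j-1}$.
- State $v_j$ with $j\ge1$ leads to each of $u_{j-1}$ and $v_{j-1}$ with probability $\theta^{2^{r-j}}$, and otherwise to $s$.
- State $u_0$ is a delay: it leads to $s$ with probability $\zeta$ and otherwise stays.
- State $v_0$ is an absorbing sink.

A *round* begins at each visit to $s$. Charge a round $x$ for entering $u_0$ and $1$ for entering $v_0$. Conditional on not entering $g$, the least expected charge is $f(x)=\min(U_r,V_r)$, where

$$
U_0=x,\quad V_0=1,\quad U_j=\min(U_{j-1},V_{j-1}),\quad V_j=\theta^{2^{r-j}}(U_{j-1}+V_{j-1}).
$$

*Step 2: The function $f$ has $m$ plateaus.* Let $x=\theta^X$ for a non-integer $X\in(0,2^r)$. Define $a_0=X$, $b_0=0$ and

$$
a_j=\max(a_{j-1},b_{j-1}),\qquad b_j=\min(a_{j-1},b_{j-1})+2^{r-j}.
$$

The difference $a_j-b_j=|a_{j-1}-b_{j-1}|-2^{r-j}$ is never an integer, so no ties occur. Hence $U_j\sim\theta^{a_j}$ and $V_j\sim\theta^{b_j}$ as $\theta\to0$.

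By induction on $j\ge1$, $|a_j-b_j|$ is the distance from $X$ to the nearest odd multiple of $2^{r-j}$. Also, $a_r+b_r=X+2^r-1$. For $X\in(2i,2i+1)$ with $0\le i<m$, it follows that $\max(a_r,b_r)=m+i$.

Put $f_i=\theta^{m+i}$ and $x_i=\theta^{2i+1/4}$. We can thus fix $\theta\le\min(1/2,m^{-2})$ so that

$$
f(x_i)\le2f_i,\qquad f(\sqrt\theta\,x_i)\ge f_i/2\qquad(0\le i<m).\tag{6}
$$

Let $p=\min_if_i\le1/2$. Choose $\gamma_i$ so that a sojourn in $u_0$ has expected discount $\gamma_i\zeta/(1-\gamma_i+\gamma_i\zeta)=1-x_i$. As $\zeta\to0$, each $\gamma_i$ tends to $1$, so we can arrange $1-\gamma_i^{r+1}\le f_i$.

A round that returns to $s$ spends at most $r+1$ steps outside $u_0$. Under the stationary policy attaining $f(x_i)$, the expected discount between consecutive rounds, counted as zero if there is no next round, is therefore at least $1-p-f(x_i)-f_i\ge1-4f_i$. Writing $J_i$ for the value under $\mathrm{Pe}(\gamma_i)$, we obtain

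$$
J_i^*\ge p/(4f_i).\tag{7}
$$

*Step 3: No policy serves many plateaus.* Fix any policy. Let $q_k$ and $q'_k$ be the probabilities that round $k$ enters $v_0$ and $u_0$, respectively, given the history at its start. Let $D_{ik}$ be $\gamma_i$ raised to the starting time of that round. Set all three to zero if the round never starts. Then

$$
J_i=p\sum_k\mathbb ED_{ik},\qquad\sum_k\mathbb Eq_k\le1,\qquad\sum_k\mathbb E[D_{ik}\,x_iq_k']\le1.\tag{8}
$$

The middle inequality holds because $v_0$ is entered at most once. The last follows by telescoping $\mathbb E[D_{ik}-D_{i,k+1}]\ge\mathbb E[D_{ik}\,x_iq_k']$.

In every round that starts, the definition of $f$ and (6) give $q_k+\sqrt\theta\,x_iq_k'\ge(1-p)f(\sqrt\theta\,x_i)\ge f_i/4$. Consequently,

$$
f_i\le f_i\mathbf 1_{f_i\le8q_k}+8\sqrt\theta\,x_iq_k'.
$$

The $f_i$ decrease geometrically with ratio at most $1/2$, so $\sum_if_i\mathbf 1_{f_i\le8q_k}\le16q_k$. Multiply the display by $D_{ik}\le1$, take expectations, and sum over $i$ and $k$. By (8),

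$$
\sum_i\frac{f_iJ_i}p\le16+8m\sqrt\theta\le24.
$$

With (7), this gives $\sum_iJ_i/J_i^*\le96$. The price of $\mathrm{Pe}_{\rm all}$ is thus at least $m/96=2^{\Omega(N)}$.

Finally, $g$ is absorbing, so its Pe value is $(1-\gamma)\sum_K\gamma^{K-1}\Pr(T\le K)$. A policy within a factor $\rho$ of optimal for all deadlines is then within a factor $\rho$ for all discounts. The same lower bound therefore holds for $\mathrm{OW}_{\rm all}$. ∎
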